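\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nA}[1]{\|#1\|_{\mu}}
\newcommand{\nD}[1]{\|#1\|_{*}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{High-order multilevel optimization without fine level Taylor steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a multilevel regularization method of arbitrary order $q\ge3$ for nonconvex minimization. The multilevel method of Calandra, Gratton, Riccietti and Vasseur finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-(q+1)/q})$ iterations, but each of them may require the minimization of a nonconvex model of order $q$ in all the variables. Under the same assumption on the objective function, we obtain the same bound using only linear algebra and tensor-vector products at the fine level. Every subproblem is posed at a lower level, whose dimension is at most the number of Hessian eigenvalues of modulus $O(\epsilon^{2/q})$. When this number is bounded, the optimal exponent $(q+1)/q$ holds for the total number of arithmetic operations, up to logarithms and with polynomial dependence on the dimension. For $q\ge4$ we also prove that the exponent $2/q$ is sharp among methods that generate their directions by the same operations.
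\end{abstract}

\section{Introduction}
We study how far a multilevel strategy can reduce the dimension of the subproblems in a high-order method without loss in worst-case complexity. Our starting point is the complexity theorem of Calandra, Gratton, Riccietti and Vasseur \cite{CGRV}.

If $f:\RR^n\to\RR$ has a Lipschitz continuous $q$-th derivative, adaptive regularization of order $q$ finds a point with $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-(q+1)/q})$ iterations \cite{Birgin}. No dimension-free bound has a better exponent \cite{CDHS}. For $q\le2$ the step is obtained by linear algebra \cite{NP}. For larger $q$ it is an approximate minimizer of a nonconvex polynomial in $n$ variables plus a regularization term, and the bound does not include its cost.

The method MAR$q$ of \cite{CGRV}, which builds on \cite{GST}, is designed to lower this cost. Given a restriction operator $R_0$, it may use a lower level model when $\|R_0\nabla f(x_k)\|\ge\kappa_H\|\nabla f(x_k)\|$. Otherwise it takes a Taylor step at the fine level. The complexity theorem of \cite{CGRV} states that the bound $O(\epsilon^{-(q+1)/q})$ is preserved. It guarantees no saving, and all the iterations can be Taylor steps (see Section \ref{sec_ex}).

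Later multilevel and subspace analyses \cite{CST,PRS,TP,TV} concern orders one and two. The high-order methods with tractable subproblems in \cite{ACZ,ZC} convexify the model, and the global nonconvex bound proved in \cite{ZC} is $O(\epsilon^{-2})$. The third-order exponent $4/3$ has been reached with Hessians only, up to logarithms \cite{HZ}. Finite differences lower the order of the derivatives needed for general $q$ \cite{Kabgani}, but the subproblem keeps its $n$ variables.

\paragraph{Our contributions}
We give a multilevel method in which the fine level Taylor step is never needed. Let $\nu(x,\tau)$ be the number of eigenvalues of $\nabla^2f(x)$ in $[-\tau,\tau]$.
\begin{itemize}
\item Theorem \ref{teo_main} proves the bound $O(\epsilon^{-(q+1)/q})$ under the assumption made on $f$ in \cite{CGRV}. Every subproblem of iteration $k$ has at most $\nu(x_k,C_k\epsilon^{2/q})$ variables. The factor $C_k$ depends on the derivatives of orders $4,\dots,q$ at $x_k$, but not on $n$ or on the first three derivatives.
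\item Corollary \ref{cor} bounds the total arithmetic cost, subproblems included. If the number of small eigenvalues is bounded, the cost is $\epsilon^{-(q+1)/q}$ times a polynomial in $n$ and logarithmic factors. This covers nonconvex semilinear elliptic problems, with a lower level dimension independent of the mesh.
\item Theorem \ref{teo_low} shows that the threshold is sharp for $q\ge4$. Methods that use tensor-vector products, functions of the Hessian, and eigenvectors with eigenvalue at most $\tau$ need $\Omega(\epsilon^{-1}\tau^{-1/2})$ rounds of these operations. Our method attains this bound, up to logarithms, for $\epsilon^{2/3}\lesssim\tau\lesssim\epsilon^{2/q}$.
\end{itemize}
We know of no earlier bound of this kind on the dimension of the subproblems of a method with optimal order-$q$ complexity.

Several ingredients have precedents. The lower level model is a truncated Lyapunov--Schmidt reduction, known in numerical analysis as nonlinear elimination \cite{CV,LRW}. Its accuracy rests on Wigner's $2n+1$ rule \cite{Gonze}. Spectral coarse spaces are used in algebraic multigrid \cite{AMGe}, and third derivatives are restricted to a space of small Hessian eigenvalues in \cite{AG}. Our control of the third derivative is a nonconvex counterpart of an inequality of Nesterov \cite{Nesterov}. As in \cite{guilty}, we check an inequality only on computed vectors and turn a violation into a descent step.

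Section \ref{sec_outer} describes the outer iteration and Section \ref{sec_ml} the multilevel step. Section \ref{sec_conv} contains the analysis and the lower bound. Two examples follow in Section \ref{sec_ex}, and Section \ref{sec_concl} concludes.

\section{High-order regularization methods}\label{sec_outer}
Let $q\ge3$. We minimize a function $f\in C^q(\RR^n)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and tensors. We call the vector $\nabla^jf(x)[v_1,\dots,v_{j-1}]$ a \emph{contraction}.

\subsection{Model definition}
Given a point $x$ and a regularization parameter $\lambda>0$, write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $B=\nabla^3f(x)$ and
\[
N(s)=\sum_{j=3}^q\frac{1}{j!}\nabla^jf(x)[s]^j,\qquad
T(s)=g^Ts+\tfrac12s^THs+N(s),\qquad
m(s)=T(s)+\frac{\lambda}{q+1}\|s\|^{q+1}.
\]
We also set
\[
r=\Big(\frac{\epsilon}{2\lambda}\Big)^{1/q},\qquad K=20000,\qquad \kappa=\frac1{4K^2}.
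\]
The numerical constants have not been optimized. A step $s$ must either decrease the model or be nearly stationary for $T$:
\begin{gather}
m(s)\le-\kappa\epsilon r,\tag{D}\label{D}\\
\|s\|\le r\quad\text{and}\quad\|\nabla T(s)\|\le\epsilon/2.\tag{S}\label{S}
\end{gather}

\subsection{Step acceptance}
Algorithm \ref{alg_outer} is the scheme of \cite{Birgin}, adapted to these two conditions. A subscript $k$ refers to $x=x_k$ and $\lambda=\lambda_k$.

\begin{algorithm}[ht]
\caption{Outer iteration}\label{alg_outer}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0$, $\epsilon>0$, $\lambda_0\ge\lambda_{\min}>0$, $\eta\in(0,1)$, $0<\gamma_1<1<\gamma_2$.
\FOR{$k=0,1,\dots$}
\STATE If $\|\nabla f(x_k)\|\le\epsilon$, return $x_k$.
\STATE {\bf Step computation:} obtain $s_k$ satisfying \eqref{D} or \eqref{S} from Algorithm \ref{alg_step}.
\STATE If \eqref{S} holds and $\|\nabla f(x_k+s_k)\|\le\epsilon$, return $x_k+s_k$.
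\IF{\eqref{D} holds and $f(x_k+s_k)\le f(x_k)+\eta T_k(s_k)$}
\STATE $x_{k+1}=x_k+s_k$, $\lambda_{k+1}=\max\{\lambda_{\min},\gamma_1\lambda_k\}$ (successful iteration).
\ELSE
\STATE $x_{k+1}=x_k$, $\lambda_{k+1}=\gamma_2\lambda_k$ (unsuccessful iteration).
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The multilevel method}\label{sec_ml}
In this section $x$ and $\lambda$ are fixed, and $g\neq0$.

\subsection{Preliminaries and notation}
A \emph{level} is a pair $(\omega,d)$, where $\omega\ge2$ and $d\ge q/2$ is an integer. It determines a curvature threshold and three radii:
\begin{equation}\label{par}
\mu=\omega^{2d}\,\frac{\epsilon}{r},\qquad \rho=\omega r,\qquad \delta=\frac rK,\qquad \delta_0=\omega^{-d}\delta .
\end{equation}
The levels are visited by increasing $\mu$. We consider two hierarchies, indexed by $\ell=1,2,\dots$:
\[
\text{(I)}\quad(\omega,d)=(2,\,q+\ell-1),\qquad\qquad
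\text{(II)}\quad(\omega,d)=(2^\ell,\,d)\ \text{ with $d$ fixed}.
\]
The first gives the sharp threshold. The second gives lower level models of fixed degree.

For the rest of this subsection and the next one, suppose that $H+\mu I\succ0$, and let $A=H+2\mu I$.

\begin{definition}
A matrix $R\in\RR^{p\times n}$, $0\le p\le n$, is an \emph{admissible restriction} if $RR^T=I$, $RHR^T\preceq4\mu I$, and $v^THv\ge\mu\|v\|^2$ for all $v\in\ker R$.
\end{definition}

Such a matrix always exists. It can also be obtained from a given transfer operator $R_0$, as in \cite{CGRV}, without an eigenvalue problem of order $n$.

\begin{lemma}\label{lem_R}
Every admissible restriction has $p\le\nu(x,4\mu)$. Moreover:
\begin{itemize}
\item[(a)] Let $Q$ be orthogonal with $\|Q^THQ-\mathrm{diag}(h_i)\|\le\mu$. The columns of $Q$ with $h_i\le2\mu$ are the rows of an admissible restriction.
\item[(b)] Let $R_0\in\RR^{n_H\times n}$ have full row rank, with $v^THv\ge4\mu\|v\|^2$ on $\ker R_0$. An admissible restriction with $p\le n_H$ is obtained from $n_H$ solves with $A$, $O(nn_H^2)$ operations and a symmetric eigenvalue problem of order $n_H$.
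\end{itemize}
\end{lemma}
\begin{proof}
By the Courant--Fischer theorem, at least $p$ eigenvalues of $H$ are at most $4\mu$. All eigenvalues exceed $-\mu$, so $p\le\nu(x,4\mu)$. Part (a) is immediate.

For (b), let the columns of $Z_0$ be an orthonormal basis of $\ker R_0$, and let
\[
Y=A^{-1}R_0^T(R_0A^{-1}R_0^T)^{-1}R_0A^{-1}.
\]
The ranges of $A^{-1/2}R_0^T$ and $A^{1/2}Z_0$ are orthogonal complements. Hence $A^{-1}-Y=Z_0(Z_0^TAZ_0)^{-1}Z_0^T$, and $0\preceq A^{-1}-Y\preceq I/(6\mu)$. Take as rows of $R$ the orthonormal eigenvectors of $Y$ with eigenvalue at least $1/(6\mu)$. Since $Y$ is a factored matrix of rank $n_H$, the cost is as stated.

A unit vector $v\in\ker R$ has $v^TA^{-1}v\le1/(3\mu)$, so $v^TAv\ge3\mu$ by the Cauchy--Schwarz inequality. Also $A^{-1}\succeq R^TR/(6\mu)$, which means $\|RA^{1/2}\|^2\le6\mu$. Subtracting $2\mu I$ from $A$ gives the two required inequalities.
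\end{proof}

Fix an admissible $R$. For $w\in\RR^n$, let $Sw$ be the unique vector of $\ker R$ such that
\begin{equation}\label{defS}
w-HSw\in\range R^T .
\end{equation}
It is computed by one solve with the nonsingular matrix $\left(\begin{smallmatrix}H&R^T\\R&0\end{smallmatrix}\right)$. We use the dual pair of norms
\[
\nA v=(v^TAv/\mu)^{1/2},\qquad \nD w=(\mu\,w^TA^{-1}w)^{1/2},
\]
and write $\widehat v=v/\nA v$. From $\mu I\preceq A\preceq(\tr A)I$, $-A\preceq H\preceq A$ and $RAR^T\preceq6\mu I$ we get
\begin{equation}\label{norms}
\begin{gathered}
\|v\|\le\nA v,\qquad \nD w\le\|w\|\le(\tr A/\mu)^{1/2}\nD w,\qquad \nD{Hv}\le\mu\nA v,\\
\nA{R^Ty}\le3\|y\|,\qquad\|Rw\|\le3\nD w,\qquad\nA{Sw}\le3\nD w/\mu .
\end{gathered}
\end{equation}
For the last inequality, $v=Sw$ satisfies $\mu\nA v^2\le3v^THv=3v^Tw$.

\subsection{Construction of the lower level model}
Our prolongation is a polynomial map. Let $\xi$ be a scalar variable, and let $[\,\cdot\,]_j$ denote the coefficient of $\xi^j$. For $y\in\RR^p$ define recursively
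\begin{equation}\label{rec}
u_1=R^Ty-S(g+HR^Ty),\qquad u_j=-S\,[\nabla N(U_{j-1})]_j\quad(j\ge2),\qquad U_j=\sum_{i=1}^j\xi^iu_i .
\end{equation}
Each $u_j=u_j(y)$ is a polynomial in $y$ of degree at most $j$. Let
\[
E(\xi,u)=\xi g^Tu+\tfrac12u^THu+N(u),
\]
so that $E(1,\cdot)=T$. The \emph{lower level model} is the polynomial of degree at most $2d+1$
\begin{equation}\label{psi}
\psi(y)=\sum_{j=2}^{2d+1}[E(\xi,U_d)]_j .
\end{equation}
Once its coefficients are assembled, it is evaluated without any fine level work. A lower level vector $y$ is prolongated and smoothed by continuing \eqref{rec} for that single $y$:
\begin{equation}\label{prol}
s(y)=\sum_{j=1}^Ju_j(y),\qquad J=2d+\lceil\log_4(\tr A/\mu)\rceil .
\end{equation}
The following identities play the role of the coherence conditions of \cite{CGRV}.

\begin{lemma}\label{lem_coh}
Let $\Phi=E(\xi,U_J)$ and $G=\nabla_uE(\xi,U_J)$, with coefficients $\Phi_j=[\Phi]_j$ and $G_j=[G]_j$. Then $G_j\in\range R^T$ for $j\le J$, and
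\[
\psi(y)=\sum_{j=2}^{2d+1}\Phi_j,\qquad R^T\nabla\psi(y)=\sum_{j=1}^{2d}G_j .
\]
\end{lemma}
\begin{proof}
The map $\nabla N$ has no constant or linear term, so $[\nabla N(U_J)]_j=[\nabla N(U_{j-1})]_j$ for $2\le j\le J$. By \eqref{rec}, each $G_j$ with $j\le J$ is therefore of the form $w-HSw$, and \eqref{defS} gives the first claim.

The polynomial $V=U_J-U_d$ is $O(\xi^{d+1})$ and has coefficients in $\ker R$. Hence $G^TV=O(\xi^{J+d+2})$, and
\[
E(\xi,U_d)=\Phi-G^TV+O(\xi^{2d+2})=\Phi+O(\xi^{2d+2}).
\]
This proves the formula for $\psi$. Finally, $\partial_yU_J-\xi R^T$ is $O(\xi)$ and has columns in $\ker R$. Thus $\nabla_y\Phi=(\partial_yU_J)^TG=\xi RG+O(\xi^{J+2})$. Since $J\ge2d$, we obtain $\nabla\psi=\sum_{j\le2d}RG_j$, and $R^TRG_j=G_j$ for these $j$.
\end{proof}

\subsection{Step computation}
The \emph{lower level problem} is to find $y_*\in\RR^p$ with
\begin{equation}\label{coarse}
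\|y_*\|\le\delta\qquad\text{and}\qquad\Big(\psi(y_*)\le\psi(0)-\frac{\epsilon\delta}4\quad\text{or}\quad\|\nabla\psi(y_*)\|\le\frac\epsilon3\Big).
\end{equation}
It has a solution, with some margin. Indeed, a minimizer of $\psi(y)+0.3\epsilon\|y\|$ over $\|y\|\le0.9\delta$ lies on the boundary or in the interior, and accordingly satisfies
\begin{equation}\label{margin}
\|y\|\le0.9\delta\qquad\text{and}\qquad\big(\psi(y)\le\psi(0)-0.27\epsilon\delta\quad\text{or}\quad\|\nabla\psi(y)\|\le0.3\epsilon\big).
\end{equation}

To \emph{probe} a vector $v$ means to evaluate $m$ at $\pm v$ and $\pm v/2$. If one of these points satisfies \eqref{D}, it is returned as the step. Otherwise the probe \emph{fails} and the computation continues. The procedure is given in Algorithm \ref{alg_step}. It needs no Lipschitz constant and no bound on the derivatives.

\begin{algorithm}[ht]
\caption{Multilevel step computation}\label{alg_step}
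\begin{algorithmic}[1]
\FOR{the levels $\ell=1,2,\dots$ of hierarchy (I) or (II)}
\STATE\label{st_curv} {\bf Curvature test:} if $H+\mu I\not\succ0$, probe a vector $v$ with $\|v\|=\rho$ and $v^THv\le-\mu\rho^2$, and go to the next level.
\STATE\label{st_grad} {\bf Gradient test:} probe $\delta_0\widehat v$, where $v=A^{-1}g$.
\STATE\label{st_low} {\bf Lower level step:} compute an admissible $R$, assemble $\psi$ and solve \eqref{coarse}. Return $s(y_*)$ if it satisfies \eqref{D} or \eqref{S}.
\STATE\label{st_third} {\bf Third derivative test:} for $y\in\{0,y_*\}$ and all $i\le j\le J$ with $B[u_i,u_j]\neq0$, let $v=A^{-1}B[u_i,u_j]$. Probe $\rho\widehat w$ for each nonzero $w$ among the four vectors $\widehat u_i\pm\widehat u_j\pm\widehat v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence theory}\label{sec_conv}
We first identify the levels at which Algorithm \ref{alg_step} must stop. We then derive the complexity bounds and show that the threshold is sharp. The assumption on $f$ is that of \cite{Birgin,CGRV}.

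\begin{assumption}\label{ass}
The function $f$ is bounded below by $f_{\rm low}$, and $\|\nabla^qf(x)-\nabla^qf(x')\|\le(q-1)!\,L\|x-x'\|$ for all $x,x'\in\RR^n$.
\end{assumption}
Taylor's theorem then gives
\begin{equation}\label{taylor}
|f(x+s)-f(x)-T(s)|\le\frac Lq\|s\|^{q+1},\qquad\|\nabla f(x+s)-\nabla T(s)\|\le L\|s\|^q .
\end{equation}

\subsection{Termination of the step computation}
Call a level \emph{safe} if
\begin{equation}\label{safe}
\sum_{j=4}^q\|\nabla^jf(x)\|\,\rho^{j-2}\le\frac\mu2 .
\end{equation}
The third derivative does not appear in this condition. This is why the threshold will be of order $r^2$ rather than $r$.

\begin{lemma}\label{lem_probe}
Suppose that Algorithm \ref{alg_step} completes a safe level without returning. Then $H+\mu I\succ0$, $\nD g\le3\mu\delta_0$, and for $y\in\{0,y_*\}$
\begin{equation}\label{third}
\nD{B[u_i,u_j]}\le\frac{108\mu}{\rho}\nA{u_i}\nA{u_j},\qquad 1\le i,j\le J .
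\end{equation}
\end{lemma}
\begin{proof}
By \eqref{par}, $\kappa\epsilon r=\mu\delta_0^2/4$ and $\lambda\rho^{q-1}=\omega^{q-1}\epsilon/(2r)\le\mu/2$. The latter bound and \eqref{safe} give
\[
m(s)\le g^Ts+\tfrac12s^THs+\tfrac16B[s]^3+\tfrac14\mu\|s\|^2\qquad\text{for }\|s\|\le\rho .
\]
For the vector of Step \ref{st_curv} this yields $\min\{m(v),m(-v)\}\le-\mu\rho^2/4$, and the probe would succeed. Hence $H+\mu I\succ0$.

Now suppose that the probe of $v$ fails, where $\delta_0\le\nA v\le\rho$. Let $a=g^Tv$ and $b=B[v]^3/6$. For $t\in\{\pm1,\pm\frac12\}$,
\[
-\tfrac14\mu\nA v^2<m(tv)\le at+bt^3+\tfrac34\mu\nA v^2 .
\]
So $|a+b|$ and $|a/2+b/8|$ are at most $\mu\nA v^2$. Solving for $a$ and $b$, we find
\[
|g^Tv|\le3\mu\nA v^2,\qquad|B[v]^3|\le24\mu\nA v^2 .
\]
In Step \ref{st_grad} we have $g^T\widehat v=\nD g$, so the first inequality gives $\nD g\le3\mu\delta_0$. Each $w$ in Step \ref{st_third} has $\nA w\le3$, so the second gives $|B[w]^3|\le27\cdot24\,\mu/\rho$. By polarization,
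\[
\frac{\nD{B[u_i,u_j]}}{\nA{u_i}\nA{u_j}}=B[\widehat u_i,\widehat u_j,\widehat v]
=\frac1{24}\sum_{t_1,t_2=\pm1}t_1t_2\,B[\widehat u_i+t_1\widehat u_j+t_2\widehat v]^3\le\frac{108\mu}\rho .\qedhere
\]
\end{proof}

Although \eqref{third} involves only finitely many vectors, it controls both the value and the full gradient of $T$ at the prolongated point. The proof of the next lemma is given in the appendix.

\begin{lemma}\label{lem_series}
At a safe level with $H+\mu I\succ0$, let $0<t\le\delta$, $\|y\|\le t$ and $\nD g\le3\mu t$. If \eqref{third} holds at $y$, then $s=s(y)$ satisfies
\begin{gather*}
\|s\|\le30t,\qquad|\psi(y)|\le570\mu t^2,\\
|T(s)-\psi(y)|\le570\mu t^2\omega^{-2d},\qquad\|\nabla T(s)-R^T\nabla\psi(y)\|\le144\mu t\,\omega^{-2d}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem_stop}
Algorithm \ref{alg_step} returns at or before the first safe level.
\end{lemma}
\begin{proof}
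Otherwise Lemma \ref{lem_probe} applies at that level. We can then use Lemma \ref{lem_series} with $(y,t)=(0,\delta_0)$ and with $(y,t)=(y_*,\delta)$. Since $\mu\delta\omega^{-2d}=\epsilon/K$ and $\mu\delta_0^2=\epsilon\delta/K$, the step $s=s(y_*)$ satisfies $\|s\|\le30\delta\le r$ and
\[
T(s)\le\psi(y_*)-\psi(0)+\frac{1140}K\epsilon\delta,\qquad\|\nabla T(s)\|\le\|\nabla\psi(y_*)\|+\frac{144}K\epsilon .
\]
If $\|\nabla\psi(y_*)\|\le\epsilon/3$, then \eqref{S} holds. In the other case of \eqref{coarse}, the regularization term is at most $\frac\lambda4(30\delta)^{q+1}=\frac{30}8(30/K)^q\epsilon\delta\le0.01\epsilon\delta$. Hence
\[
m(s)\le(-0.25+0.057+0.01)\,\epsilon\delta\le-\kappa\epsilon r,
\]
which is \eqref{D}. In both cases Step \ref{st_low} returns, a contradiction.
\end{proof}

\subsection{Worst-case complexity}
Assume $\epsilon\le\min\{1/2,2\lambda_{\min}\}$, so that $r\le1$ and $\mu\ge\epsilon$. Define
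\[
D(x)=\sum_{j=4}^q\|\nabla^jf(x)\|,\qquad\Lambda(x)=\log\frac{n\,(2+\|\nabla^2f(x)\|+D(x))}{\epsilon}.
\]
Constants in $O(\cdot)$ depend only on $q$, $L$ and the parameters $\lambda_0,\lambda_{\min},\eta,\gamma_1,\gamma_2$, and also on $d$ for hierarchy (II).

\subsubsection{Number of iterations}
Suppose that $\lambda_k\ge2L/(1-\eta)$. If \eqref{S} holds, then \eqref{taylor} gives $\|\nabla f(x_k+s_k)\|\le\epsilon/2+Lr_k^q\le\epsilon$, and the method stops. If \eqref{D} holds, then $-T_k(s_k)\ge\lambda_k\|s_k\|^{q+1}/(q+1)$, and so
\[
f(x_k+s_k)-f(x_k)\le\Big(1-\frac{(q+1)L}{q\lambda_k}\Big)T_k(s_k)\le\eta T_k(s_k).
\]
Such an iteration is never unsuccessful. Therefore
\[
\lambda_k\le\lambda_{\max}:=\max\Big\{\lambda_0,\frac{2\gamma_2L}{1-\eta}\Big\}\qquad\text{for all }k .
\]
Each successful iteration decreases $f$ by at least $\eta\kappa\epsilon r_k\ge\eta\kappa(2\lambda_{\max})^{-1/q}\epsilon^{(q+1)/q}$. This bounds their number $k_s$. The number $k_u$ of unsuccessful iterations is then bounded through $\lambda_0\gamma_1^{k_s}\gamma_2^{k_u}\le\lambda_{\max}$.

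\subsubsection{Dimension of the lower levels}
Write $D=D(x)$. In hierarchy (I), $\rho=2r$, and a level is safe once $\mu\ge2^{q-1}Dr^2$. The threshold starts at $4^q\epsilon/r$ and is multiplied by $4$ at each level. By Lemma \ref{lem_stop}, every visited level has
\[
\mu\le4^q\max\{\epsilon/r,\,Dr^2\},
\]
and at most $1+\log_4(1+D/\epsilon)$ levels are visited.

In hierarchy (II), let $b=(q-3)/(2d-2)\in[0,1)$ and $\chi=1+D/\lambda$. For $4\le j\le q$ we have $2d+2-j\ge1$ and
\[
b(2d+2-j)=q-3-b(j-4)\ge q+1-j .
\]
Thus $\omega\ge\chi r^{-b}$ implies $\omega^{2d+2-j}\ge\chi r^{j-q-1}$, that is, $\rho^{j-2}\le\omega^{2d}r^{q-1}/\chi=\mu/(2\lambda\chi)$. Such a level is safe. Every visited level therefore has $\omega\le2\chi r^{-b}$, and
\[
\mu=2\lambda\omega^{2d}r^{q-1}\le2\lambda(2\chi)^{2d}r^{2-2b}.
\]
In both hierarchies, the number of visited levels and the integers $d$ and $J$ are $O(\Lambda(x))$. Lemma \ref{lem_R} turns the bounds on $\mu$ into bounds on $p$.

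\subsubsection{Fine level work}
A level needs at most one admissible restriction and three factorizations: those of $H+\mu I$, of $A$, and of the matrix defining $S$. If the Cholesky factorization of $H+\mu I$ breaks down, it provides the vector of Step \ref{st_curv}.

The remaining work consists of \emph{vector operations}: solves with these factors, contractions, inner products and vector updates. The polynomial $U_d$ involves at most $M=\binom{p+d+1}{d}$ monomials $\xi^jy^\alpha$, $|\alpha|\le j\le d$. By multilinearity, $U_d$ and $\psi$ are assembled with $O(M^q)$ vector operations. Running \eqref{rec} up to $J$ for one $y$ takes $O(J^{q-1})$ of them, and the probes take $O(J^2)$. We have proved our main result.

\begin{theorem}\label{teo_main}
Let $q\ge3$, let Assumption \ref{ass} hold, and let $0<\epsilon\le\min\{1/2,2\lambda_{\min}\}$.
\begin{itemize}
\item[(i)] Algorithm \ref{alg_outer} returns a point with $\|\nabla f\|\le\epsilon$ after at most
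\[
\frac{(2\lambda_{\max})^{1/q}\,(f(x_0)-f_{\rm low})}{\eta\kappa\;\epsilon^{(q+1)/q}}\Big(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Big)+\frac{\log(\lambda_{\max}/\lambda_0)}{\log\gamma_2}+1
\]
iterations.
\item[(ii)] The only optimization subproblems of iteration $k$ are lower level problems \eqref{coarse} in $p\le\nu(x_k,\tau_k)$ variables. With $D_k=D(x_k)$,
\[
\tau_k=\begin{cases}
4^{q+1}\max\{\epsilon/r_k,\,D_kr_k^2\}=O\big((1+D_k)\,\epsilon^{2/q}\big)&\text{for (I)},\\[3pt]
8\lambda_k(2+2D_k/\lambda_k)^{2d}\,r_k^{2-\frac{q-3}{d-1}}=O\big((1+D_k)^{2d}\,\epsilon^{\frac2q-\frac{q-3}{q(d-1)}}\big)&\text{for (II)}.
\end{cases}
\]
If $\nabla^2f(x_k)\succeq\tau_kI$ on the kernel of a given full row rank $R_0\in\RR^{n_H\times n}$, all the restrictions can be built from $R_0$, and $p\le n_H$.
\item[(iii)] Iteration $k$ visits $O(\Lambda(x_k))$ levels, with $d=O(\Lambda(x_k))$. The fine level work at each of them is at most one admissible restriction, three matrix factorizations and $O\big(\binom{p+d+1}{d}^q+\Lambda(x_k)^{q-1}\big)$ vector operations.
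\end{itemize}
\end{theorem}

We can now include the cost of the subproblems. We count exact operations on real numbers, including roots. Let $W$ bound the cost of evaluating $f$, its Hessian, or one contraction.

We use the following consequence of a theorem of Renegar \cite{Renegar}. Suppose that a nonempty subset of the unit ball of $\RR^p$ is given by a Boolean combination of a fixed number of polynomial inequalities of degree at most $e\ge2$. Then, for $\zeta\in(0,1)$, $e^{O(p)}\log(2/\zeta)$ operations suffice to list $e^{O(p)}$ points, one of which is within distance $\zeta$ of the set.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{teo_main}, suppose that $\nu(x_k,\tau_k)\le\bar p$ for all $k$, where $\bar p\ge1$. Let $\Gamma\ge1/\epsilon$ bound the norms of the derivatives of orders $1,\dots,q$ at the iterates, and let $\bar\Lambda=2+\log(n\Gamma)$. The method can be implemented with
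\[
(1+f(x_0)-f_{\rm low})\,(n^3+W)\,\epsilon^{-\frac{q+1}q}\times\begin{cases}\bar\Lambda^{O(\bar p)}&\text{for (I)},\\ 2^{O(\bar p)}\bar\Lambda^{q}&\text{for (II)}\end{cases}
\]
operations in total.
\end{corollary}
\begin{proof}
Jacobi's method \cite{GvL} gives the matrix $Q$ of Lemma \ref{lem_R}(a) in $O(n^3\bar\Lambda)$ operations. A vector operation costs $O(n^2+W)$, and $M\le(d+1)^{p+1}$. It remains to solve \eqref{coarse}, at safe and unsafe levels alike.

We first bound $\psi$ on the unit ball. There $\|u_1\|\le3\Gamma^2$, because $\|S\|\le1/\mu\le\Gamma$. Put $c=1/(12\Gamma^4)$ and $a_j=\sum_{i\le j}c^i\|u_i\|$. If $a_j\le1$, then \eqref{rec} gives
\[
a_{j+1}\le\frac1{4\Gamma^2}+\Gamma^2\sum_{i\ge2}\frac{a_j^i}{i!}\le\frac1{4\Gamma^2}+\Gamma^2a_j^2 .
\]
By induction $a_j\le1/(2\Gamma^2)$. Hence $\sum_jc^j|\Phi_j|\le1$ and $|\psi|\le c^{-2d-1}$. By Markov's inequality for polynomials, the first two derivatives of $\psi$ are bounded by $\Gamma^{O(d)}$ on the ball.

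There is thus a $\zeta$ with $\log(1/\zeta)=O(d\bar\Lambda)$ such that every point within $\zeta$ of the set \eqref{margin} satisfies \eqref{coarse}. We apply Renegar's algorithm to this set and test the listed points, at a cost of $d^{O(\bar p)}\bar\Lambda$. Multiplying by the numbers of levels and of iterations gives the result.
\end{proof}

\subsection{Sharpness of the threshold}
A smaller threshold would give smaller subproblems. We now show that for $q\ge4$ it would also destroy the complexity bound, for every method in the following class.

\begin{definition}
A \emph{$\tau$-spectral method} starts at the origin, builds subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$, and returns a point of the last one. In one \emph{round}, $V_k$ is enlarged by any number of the following vectors, with $x,v,v_1,v_2,\ldots\in V_k$:
\begin{itemize}
\item contractions $\nabla^jf(x)[v_1,\dots,v_{j-1}]$, $j\ge1$;
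\item vectors $\varphi(\nabla^2f(x))\,v$, for any function $\varphi:\RR\to\RR$;
\item eigenvectors of $\nabla^2f(x)$ with eigenvalue at most $\tau$.
\end{itemize}
All computations inside $V_k$, including the global minimization of $f$ on $V_k$, are free.
\end{definition}

Our example is a zero-chain in the spirit of \cite{CDHS}. It is built from a sum of squares along which a front can travel at almost no cost, a device familiar from discrete kink models \cite{SW}.

\begin{theorem}\label{teo_low}
Let $0<\epsilon\le1/800$, $(320\epsilon)^{2/3}\le\tau\le1$ and $n=\lfloor1/(800\epsilon\sqrt\tau)\rfloor$. There is a quartic polynomial $f$ on $\RR^n$ on which every $\tau$-spectral method needs at least $n$ rounds to return a point with $\|\nabla f\|\le\epsilon$. It satisfies $f(0)-\inf f\le1$ and $\|\nabla^4f\|\le24$, and its Hessian is bounded by an absolute constant on $\{f\le f(0)\}$.
\end{theorem}
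\begin{proof}
Let $\sigma=\sqrt\tau$ and $\theta=80\epsilon/\sigma^3\le1/4$. With the conventions $z_0=1$ and $z_{n+1}=0$, define $f(x)=\sigma^4F(x/\sigma)$, where
\[
F(z)=\frac14\sum_{i=0}^ne_i^2+\theta\sum_{i=1}^n\Big(\frac{z_i^3}3-\frac{z_i^2}2\Big),\qquad e_i=z_i^2+(1-z_{i+1})^2-1 .
\]
Then
\begin{equation}\label{dF}
\partial_iF=z_ie_i-(1-z_i)e_{i-1}-\theta z_i(1-z_i).
\end{equation}

\emph{Size of $f$.} The quartic part of $F$ lies between $0$ and $\|z\|^4$, so $\|\nabla^4f\|\le24$. The term $e_i^2/4+\theta(z_i^3/3-z_i^2/2)$ is at least $-5\theta$ if $|z_i|\le2$. If $|z_i|\ge2$, then $e_i\ge\frac34z_i^2$, and this term is at least $(\frac9{64}-\frac7{96})z_i^4\ge z_i^4/16$. Since $f(0)=\sigma^4/4$ and $5\theta n\sigma^4\le1/2$, we get $f(0)-\inf f\le1$. The same estimates give $|x_i|\le2$ on $\{f\le f(0)\}$. On that set the Hessian is tridiagonal with bounded entries.

\emph{One coordinate per round.} Let $X_k$ be the span of the first $k$ coordinate vectors. Let $z\in X_k$ and $i\ge k+2$. Then $z_{i-1}=z_i=z_{i+1}=0$. By \eqref{dF}, $\partial_iF(z)=0$, and the $i$-th coordinate vector is an eigenvector of $\nabla^2F(z)$ with eigenvalue $2-\theta$.

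Thus $\nabla f$ maps $X_k$ into $X_{k+1}$, and by differentiation so do all contractions. At points of $X_k$, the Hessian of $f$ leaves $X_{k+1}$ invariant and equals $(2-\theta)\tau I\succ\tau I$ on $X_{k+1}^\perp$. By induction, $V_k\subseteq X_k$.

\emph{The gradient is large when $z_n=0$.} Let $\beta=\theta/80$, so that $\sigma^3\beta=\epsilon$. Suppose that $z_n=0$ and $|\partial_iF(z)|\le\beta$ for all $i$. We show by descending induction that, for $i=n,\dots,0$, one of the following holds:
\[
(a_i)\quad z_{i+1}\le\tfrac14\ \text{ and }\ e_i\le4\beta,\qquad\qquad(b_i)\quad e_i\le-4\beta .
\]
Property $(a_n)$ holds because $e_n=0$. By the definition of $e_i$, $(a_i)$ implies $z_i^2\le\frac7{16}+4\beta\le\frac9{16}$, and $(b_i)$ implies $z_i^2<1$. So $z_i<1$ in both cases, and for $i\ge1$ relation \eqref{dF} gives
\[
e_{i-1}\le\frac{z_ie_i+\beta}{1-z_i}-\theta z_i .
\]
\begin{itemize}
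\item If $z_i<0$, then $e_i\ge-1$ gives $e_{i-1}\le\frac54|z_i|+\beta$. Also $e_{i-1}\ge2|z_i|$ by definition. Hence $|z_i|\le\frac43\beta$ and $e_{i-1}\le\frac83\beta$, so $(a_{i-1})$ holds.
\item If $0\le z_i\le\frac14$, then $e_{i-1}\le\frac83\beta$, so $(a_{i-1})$ holds.
\item If $z_i>\frac14$, the fraction is at most $16\beta$ under $(a_i)$ and at most $0$ under $(b_i)$. Hence $e_{i-1}\le16\beta-\theta/4=-4\beta$, which is $(b_{i-1})$.
\end{itemize}
For $i=0$ we obtain $z_0<1$, a contradiction. Therefore $\|\nabla f\|>\epsilon$ on $X_{n-1}$, and at least $n$ rounds are needed.
\end{proof}

This polynomial satisfies Assumption \ref{ass} with $L=0$ for every $q\ge4$. A threshold $\tau=\epsilon^a$ with $2/q<a<2/3$ thus forces $\Omega(\epsilon^{-1-a/2})$ rounds, which exceeds $\epsilon^{-(q+1)/q}$ by a power of $1/\epsilon$.

The lower bound is attained up to logarithms. Use hierarchy (I), with exact eigenvectors in Step \ref{st_curv} and in Lemma \ref{lem_R}(a). Then $S$ is a function of $H$. The method is $\tau$-spectral for every $\tau\ge\max_k\tau_k$, and iteration $k$ takes $O(\Lambda(x_k)^2)$ rounds. Let $\bar D\ge1$ bound $D(x)$ on the sublevel set, and choose
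\[
r=\big(\tau/(4^{q+1}\bar D)\big)^{1/2},\qquad\lambda_0=\lambda_{\min}=\epsilon/(2r^q).
\]
There are constants $c,C>0$, depending only on $q,L,\eta,\bar D$, such that $C\epsilon^{2/3}\le\tau\le c\,\epsilon^{2/q}$ implies $r\le1$, $4^{q+1}\epsilon/r\le\tau$ and $\lambda_0\ge2L/(1-\eta)$. In this range no iteration is unsuccessful, $r_k=r$ and $\tau_k\le\tau$. The method stops within $1+(f(0)-f_{\rm low})/(\eta\kappa\epsilon r)$ iterations, which is of order $\epsilon^{-1}\tau^{-1/2}$.

\section{Two examples}\label{sec_ex}
The first example separates Theorem \ref{teo_main} from the result of \cite{CGRV}. Let
\[
f(x)=-\sin(4\epsilon x_1)+\tfrac12\sum_{i\ge2}x_i^2,
\]
and let $R_0$ be a unit row vector whose first entry is a fixed $\beta\in(0,\kappa_H)$. Start MAR$q$ at the origin and let it minimize its models exactly. On the first coordinate axis $\|R_0\nabla f\|=\beta\|\nabla f\|$, so the lower level is refused. The Taylor steps stay on this axis, and they have length $O(\epsilon^{1/q})$ because $\lambda_k\ge\lambda_{\min}$. Since $\|\nabla f\|>\epsilon$ for $|x_1|\le1/(4\epsilon)$, MAR$q$ takes $\Omega(\epsilon^{-(q+1)/q})$ fine level Taylor steps. However, the curvature on $\ker R_0$ is at least $\beta^2-16\epsilon^2$. For small $\epsilon$, our method with the same $R_0$ solves only subproblems in at most one variable.

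The second example is a nonconvex version of the test problem of \cite{CGRV}. Let $\Delta_h$ be the five-point Dirichlet Laplacian on the unit square, with mesh size $h$, and let
\[
f(u)=-\tfrac12u^T\Delta_hu+\sum_i\phi(u_i)-b^Tu .
\]
Assume that $\phi$ is bounded below, has bounded derivatives of orders $2,\dots,q+1$, and satisfies $\phi''\ge-\beta$ with $\beta\ge0$. An instance is $\phi=\beta\cos$. Then Assumption \ref{ass} holds, and $L$ and $D(u)$ are bounded independently of $h$. The eigenvalues of $-\Delta_h$ are
\[
\frac4{h^2}\Big(\sin^2\frac{i\pi h}2+\sin^2\frac{j\pi h}2\Big)\ge4(i^2+j^2),\qquad1\le i,j<1/h,
\]
so $\nu(u,1)\le\pi(\beta+1)/16$ for all $u$. Once $\epsilon$ is below a mesh-independent constant, we have $\tau_k\le1$. For every order $q\ge3$ and every mesh, the subproblems then have at most $\pi(\beta+1)/16$ variables, and Corollary \ref{cor} applies.

\section{Conclusions}\label{sec_concl}
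The optimal iteration bound of order-$q$ regularization does not require fine level Taylor steps. With a polynomial prolongation, nonconvex minimization is needed only in as many variables as there are Hessian eigenvalues of size $\epsilon^{2/q}$. For $q\ge4$ this exponent is sharp among spectral methods.

The results have limits. If most eigenvalues are that small, the lower level is large. Each iteration uses fine level factorizations, and we have analysed neither inexact solves nor rounding errors. The lower bound concerns a class of methods defined by linear spans. Finally, the constants are pessimistic, and the method has not been tested numerically.

\begin{thebibliography}{99}\small
\bibitem{ACZ} A.~A. Ahmadi, A. Chaudhry, J. Zhang. Higher-order Newton methods with polynomial work per iteration. arXiv:2311.06374.
\bibitem{AG} A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. arXiv:1602.05908.
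\bibitem{Birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos, Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163, 2017.
\bibitem{CGRV} H. Calandra, S. Gratton, E. Riccietti, X. Vasseur. On high-order multilevel optimization strategies. arXiv preprint, 2019; \emph{SIAM J. Optim.} 31, 2021.
\bibitem{guilty} Y. Carmon, J.~C. Duchi, O. Hinder, A. Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem{CDHS} Y. Carmon, J.~C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CST} C. Cartis, Z. Shao, E. Tansley. Random subspace cubic-regularization methods, with applications to low-rank functions. arXiv:2501.09734.
\bibitem{AMGe} T. Chartier et al. Spectral AMGe ($\rho$AMGe). \emph{SIAM J. Sci. Comput.} 25, 2003.
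\bibitem{CV} G. Ciaramella, T. Vanzan. Variable reduction as a nonlinear preconditioning approach for optimization problems. arXiv:2409.01032.
\bibitem{GvL} G.~H. Golub, C.~F. Van Loan. \emph{Matrix Computations}, 4th ed. Johns Hopkins University Press, 2013.
\bibitem{Gonze} X. Gonze. Perturbation expansion of variational principles at arbitrary order. \emph{Phys. Rev. A} 52, 1995.
\bibitem{GST} S. Gratton, A. Sartenaer, Ph.~L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{HZ} C. He, S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256.
\bibitem{Kabgani} A. Kabgani. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819.
\bibitem{LRW} P.~J. Lanzkron, D.~J. Rose, J.~T. Wilkes. An analysis of approximate nonlinear elimination. \emph{SIAM J. Sci. Comput.} 17, 1996.
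\bibitem{Nesterov} Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.} 186, 2021.
\bibitem{NP} Yu. Nesterov, B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem{PRS} M. Porcelli, E. Riccietti, M. Sutti. RMAR1: a Riemannian multilevel adaptive regularization method with application to fixed-rank problems. arXiv:2611.39016.
\bibitem{Renegar} J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{SW} J.~M. Speight, R.~S. Ward. Kink dynamics in a novel discrete sine-Gordon system. \emph{Nonlinearity} 7, 1994.
\bibitem{TP} N. Tsipinakis, P. Parpas. Multilevel regularized Newton methods with fast convergence rates. arXiv:2407.10597.
\bibitem{TV} N. Tsipinakis, M. Voigt. Global $\mathcal O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods. arXiv:2610.35195.
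\bibitem{ZC} W. Zhu, C. Cartis. Global convergence of high-order regularization methods with sums-of-squares Taylor models. Preprint, 2024.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem_series}}
We bound the coefficients of the polynomials in $\xi$, giving weight $\omega^i$ to the coefficient of $\xi^i$. For $j\le J$ let $\alpha_j=\sum_{i\le j}\omega^i\nA{u_i}$. Expand $\nabla N(U_j)$ by multilinearity. Using \eqref{third} for the third derivative and \eqref{norms} for the others, we obtain
\begin{equation}\label{major}
\sum_i\omega^i\nD{[\nabla N(U_j)]_i}\le h(\alpha_j),\qquad h(\alpha)=\frac{54\mu}\rho\alpha^2+\sum_{i=4}^q\frac{\|\nabla^if(x)\|}{(i-1)!}\alpha^{i-1}.
\end{equation}
By \eqref{safe}, $h(\alpha)\le55\mu\alpha^2/\rho$ for $0\le\alpha\le\rho$. Since $t\omega\le\rho/K$, it follows that
\[
h(30t\omega)\le\frac{55\cdot900}K\mu t\omega\le3\mu t\omega .
\]

From \eqref{rec} and \eqref{norms}, $\nA{u_1}\le3t+\frac3\mu(3\mu t+3\mu t)=21t$. For $2\le i\le j+1$ we have $u_i=-S[\nabla N(U_j)]_i$. Hence $\alpha_j\le30t\omega$ implies
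\[
\alpha_{j+1}\le21t\omega+\frac3\mu h(\alpha_j)\le30t\omega .
\]
By induction $\alpha_J\le30t\omega$, and $\|s\|\le\alpha_J/\omega\le30t$.

We turn to the values. The weighted sum of the moduli of the coefficients of $N(U_J)$ is at most $\alpha_Jh(\alpha_J)/3$. Indeed, the part of $N$ of degree $i\ge3$ is $1/i$ times the inner product of its gradient with its argument, and \eqref{major} was obtained degree by degree. Therefore
\[
\sum_j\omega^j|\Phi_j|\le\omega\nD g\,\alpha_J+\frac\mu2\alpha_J^2+\frac13\alpha_Jh(\alpha_J)\le(90+450+30)\,\mu t^2\omega^2 .
\]
We have $\Phi_0=\Phi_1=0$ and $T(s)=\sum_j\Phi_j$. By Lemma \ref{lem_coh},
\[
|\psi(y)|\le\sum_{j\ge2}|\Phi_j|\le570\mu t^2,\qquad|T(s)-\psi(y)|\le\sum_{j\ge2d+2}|\Phi_j|\le570\mu t^2\omega^{-2d}.
\]

Finally, $G=\xi g+HU_J+\nabla N(U_J)$, so
\[
\sum_j\omega^j\nD{G_j}\le\omega\nD g+\mu\alpha_J+h(\alpha_J)\le36\mu t\omega .
\]
By Lemma \ref{lem_coh}, $\nabla T(s)-R^T\nabla\psi(y)=\sum_{j>2d}G_j$. For $j\le J$ we have $G_j\in\range R^T$, so $\|G_j\|=\|RG_j\|\le3\nD{G_j}$. For $j>J$, relations \eqref{norms} and \eqref{prol}, with $\omega\ge2$, give $\|G_j\|\le\omega^{J-2d}\nD{G_j}$. Consequently
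\[
\|\nabla T(s)-R^T\nabla\psi(y)\|\le36\mu t\omega\,\big(3\omega^{-2d-1}+\omega^{J-2d}\omega^{-J-1}\big)=144\mu t\,\omega^{-2d},
\]
which completes the proof. \qed

\end{document}
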